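# The Exact Minimax Risk of Covariance Estimation via Kronecker Product Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax mean-square error, including its leading constant, for estimating a $pq\times pq$ covariance matrix that is a sum of $r$ Kronecker products. For $n$ Gaussian observations, $p\le q$ and spectral norm at most one, it equals $(1+o(1))\,r(p^2+q^2-r)/n$ whenever $q\to\infty$ and $n\gg\max(rq/p,\log^2q)$. This holds for every separation rank and every aspect ratio. The upper bound follows from an oracle inequality that needs only four moments. Its estimator is given neither the rank nor the scale of the covariance, and for Gaussian data it has a polynomial-time version at any fixed relative accuracy. We also show that permuted rank-penalized least squares (PRLS), however tuned, misses the minimax risk by a factor of at least $3/2$ already for $r=1$.

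**Index Terms:** Kronecker product decompositions, separation rank, minimax risk, singular value shrinkage, U-statistics.

## I. Introduction

Measurements taken at $p$ times and $q$ sites have a covariance with about $p^2q^2/2$ free entries, which is usually far more than the data can determine. A standard remedy is the expansion
$$\Sigma_0=\sum_{\gamma=1}^rA_{0,\gamma}\otimes B_{0,\gamma},\tag{1}$$
with factors of sizes $p\times p$ and $q\times q$. The least possible $r$ is the *separation rank*. Van Loan and Pitsianis [2] showed that it is the ordinary rank of a matrix obtained by permuting the entries of $\Sigma_0$. We write $\mathcal E_r$ for the squared Frobenius distance from $\Sigma_0$ to the matrices of the form (1), and we assume $p\le q$.

Tsiligkaridis and Hero [1] introduced PRLS, which soft-thresholds the singular values of the permuted sample covariance matrix (SCM). Their main result, Theorem 4, says that for Gaussian data, with high probability,
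$$\|\hat\Sigma_n^\lambda-\Sigma_0\|_F^2\le\mathcal E_r+C'\|\Sigma_0\|_2^2\,r\max(x,x^2),\qquad x=\frac{p^2+q^2+\log\max(p,q,n)}n.\tag{2}$$
Their constant $C'$ exceeds $10^4$. For $n\le q$ the bound is larger than the error of the zero estimator.

Masak, Sarkar and Panaretos [3] treated four moments, with a rate no better than that of the SCM. Puchkin and Rakhuba [4] replaced $p,q$ by effective ranks. They assume exponential moments for quadratic forms, and a sample size of the order of the squared effective ranks. Patarusau et al. [5] refined this analysis and extended it to three factors. For $r=1$, Franks et al. [6] proved nearly optimal rates for maximum likelihood. These results concern rates and do not identify the minimax constant.

The main contribution of this paper is to identify it. We construct an estimator, *permuted polynomial shrinkage* (PPS), which for Gaussian data satisfies
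$$\mathbb E\|\hat\Sigma-\Sigma_0\|_F^2\le(1+\epsilon)\min_{1\le r\le p^2}\Big\{\mathcal E_r+\|\Sigma_0\|_2^2\,\frac{r(p^2+q^2-r)}n\Big\}\tag{3}$$
once $q\ge C_\epsilon$ and $n\ge C_\epsilon\log^2q$. We also prove a lower bound with the same constant. The quadratic term and the logarithm in (2) disappear. Under a fourth moment condition, (3) persists with a kurtosis factor.

The construction draws on several earlier ideas.

- In Gaussian white noise, Donoho and Gavish [7] showed that the parameter count is an asymptotic lower bound on the minimax risk, and that soft thresholding exceeds this bound. Optimal shrinkers for fixed rank appear in [8], [9].
- The noise in the permuted SCM is not Gaussian, and its correlations are unknown. We handle it with U-statistics [10]. The idea that multilinear statistics need only variance bounds underlies the self-avoiding walk estimator of Ding, Hopkins and Steurer [11] for a rank-one signal with independent noise entries.
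- Our last step is linear aggregation in the sense of Nemirovski [12].

Section II fixes notation and Section III defines PPS. Section IV states the upper and lower bounds. All proofs are in the appendices.

## II. Notation

The spectral norm, Frobenius norm and decreasing singular values are written $\|\cdot\|_2$, $\|\cdot\|_F$ and $\sigma_k(\cdot)$. We put $(k)_j=k(k-1)\cdots(k-j+1)$. The letters $C,c$ denote positive absolute constants, and subscripts indicate dependence on parameters. An odd function acts on a matrix through its singular values: $\eta(\sum s_iu_iv_i^T)=\sum\eta(s_i)u_iv_i^T$.

A *standard Gaussian matrix* has i.i.d. $N(0,1)$ entries. If $W$ is one of size $m\times N$, then
$$\mathbb E\|W\|_2\le\sqrt m+\sqrt N,\qquad\mathbb P(\|W\|_2>\sqrt m+\sqrt N+x)\le e^{-x^2/2}.\tag{4}$$

The permutation operator $\mathcal R:\mathbb R^{pq\times pq}\to\mathbb R^{p^2\times q^2}$ turns each $q\times q$ block into a row. Thus $\mathcal E_r=\sum_{k>r}\sigma_k^2(\mathcal R(\Sigma_0))$.

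Choose orthonormal bases $\{A_i^\pm\}$ and $\{B_j^\pm\}$ of the symmetric ($+$) and antisymmetric ($-$) matrices of orders $p$ and $q$. For symmetric $H$, let $\mathcal R_\pm(H)$ have entries $\langle H,A_i^\pm\otimes B_j^\pm\rangle$. Its size is $m_\pm\times N_\pm$, where
$$m_\pm=p(p\pm1)/2,\qquad N_\pm=q(q\pm1)/2.$$
The mixed products $A_i^\pm\otimes B_j^\mp$ are antisymmetric. Hence $H\mapsto(\mathcal R_+(H),\mathcal R_-(H))$ is a bijective isometry, and the two blocks together carry the singular values of $\mathcal R(H)$. If $p=1$, the second block is omitted.

Put $D_r=r(p^2+q^2-r)$, so that $D_r\ge rq^2$ for $1\le r\le p^2$. If $r=r_++r_-$ and $u=r_+-r_-$, then
$$2\sum_\pm r_\pm(m_\pm+N_\pm-r_\pm)=D_r+u(p+q-u)\le(1+2/q)D_r.\tag{5}$$

## III. Permuted Polynomial Shrinkage

We observe i.i.d. vectors $z_1,\dots,z_n\in\mathbb R^{pq}$ with mean zero and covariance $\Sigma_0$. We assume that, for some $\kappa\in[1,q^2]$,
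$$\operatorname{Var}(z_1^THz_1)\le\kappa\,\|\Sigma_0^{1/2}H\Sigma_0^{1/2}\|_F^2\quad\text{for all symmetric }H.\tag{6}$$
Gaussian data have $\kappa=2$. If $z_1=\Sigma_0^{1/2}\xi$, where $\xi$ has independent standardized coordinates with fourth moments at most $\mu_4$, the inequality holds with $\kappa=\max(2,\mu_4-1)$.

Let $g:\mathbb R^{m\times N}\to\mathbb R^{m\times N}$ be a polynomial map of degree at most $\ell<k$. For $\tau>0$ put $f(A)=\mathbb Eg(A+\tau W)$, with $W$ standard Gaussian. Given matrices $Y_1,\dots,Y_k$ and a center $A$, define
$$U_\tau[g]=\sum_{j=0}^\ell\frac1{j!\,(k)_j}\sum_{t_1,\dots,t_j\text{ distinct}}D^jf(A)[Y_{t_1}-A,\dots,Y_{t_j}-A].\tag{7}$$

**Lemma 1 (Comparison with white noise).** *The statistic (7) does not depend on $A$. Suppose the $Y_t$ are i.i.d. with mean $X$, and $\operatorname{Var}\langle Y_1,B\rangle\le v\|B\|_F^2$ for all $B$. If $\tau^2\ge v/(k-\ell)$, then*
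$$\mathbb E\|U_\tau[g]-X\|_F^2\le\mathbb E\|g(X+\tau W)-X\|_F^2.$$

*Proof:* See Appendix A.

We apply (7) to polynomial versions of soft thresholding. Fix an integer $L\ge10$, the only parameter of the method, and set
$$K=\lceil8\sqrt n\rceil,\qquad M=16KL,\qquad J=\lceil\log_2q\rceil,\qquad\ell=JM.$$
Let $\mathcal K$ be the Jackson kernel, the probability density on $[-\pi,\pi]$ proportional to $\big(\sin(M\psi/2)/(M\sin(\psi/2))\big)^{2J}$. For an odd continuous function $\phi$, the formula
$$(\mathcal J\phi)(K\cos\theta)=\int_{-\pi}^\pi\phi(K\cos(\theta-\psi))\,\mathcal K(\psi)\,d\psi$$
defines an odd polynomial $\mathcal J\phi$ of degree at most $\ell$. Let $\phi_i(x)=\operatorname{sgn}(x)(|x|-i/L)_+$ for $0\le i\le L^2$.

Split the sample into three parts, of sizes $n_0=\lceil n/L\rceil$, $n_1=n-2n_0$ and $n_0$. The PPS estimate $\hat\Sigma$ is computed as follows.

1. Let $\hat t$ be the trace of the SCM of the first part. Let $\mathcal T$ be the set of $\tau>0$ such that $n\tau^2=\hat t^{\,2}(1+1/L)^j$ for an integer $j$ with $q^{-5}\le(1+1/L)^j\le q^5$.
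2. For each $\tau\in\mathcal T$, each sign and each $i$, evaluate (7) on the matrices $Y_t=\mathcal R_\pm(z_tz_t^T)$ of the second part, with
$$g(A)=\tau\sqrt{N_\pm}\,(\mathcal J\phi_i)\big(A/(\tau\sqrt{N_\pm})\big).$$
De-permute each result, taking the other block to be zero. Let $V$ be the linear span of these symmetric matrices.
3. Project the SCM of the third part orthogonally onto $V$, and then onto the positive semidefinite cone.

## IV. High Dimensional Optimality of PPS

### A. Polynomial Shrinkers in White Noise

For $X\in\mathbb R^{m\times N}$ with $m\le N$, put
$$Y=X+W/\sqrt N,\qquad b(X)=\min_{0\le r\le m}\Big\{\sum_{k>r}\sigma_k^2(X)+\frac{r(m+N-r)}N\Big\}.\tag{8}$$
The following auxiliary bound shows that the span in Step 2 is rich enough.

**Lemma 2.** *Let $\epsilon\in(0,1)$, $L\ge L_0(\epsilon)$ and $q\ge q_0(\epsilon,L)$. Suppose $q^2/4\le N\le q^2$ and $\|X\|_2\le K/2-2$. Then some $P\in\operatorname{span}\{\mathcal J\phi_i\}$ satisfies $|P|\le LK$ on $[-K,K]$ and*
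$$\mathbb E\|P(Y)-X\|_F^2\le(1+\epsilon)b(X)+\epsilon.$$

*Proof:* See Appendix D, which uses Appendices B and C.

### B. Sharp MSE Bound for PPS

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are $L$ and $C_\epsilon$, depending only on $\epsilon$, with the following property. If $q\ge C_\epsilon$ and $n\ge C_\epsilon\log^2q$, then for every $p\le q$ and every distribution satisfying (6),*
$$\mathbb E\|\hat\Sigma-\Sigma_0\|_F^2\le(1+\epsilon)\min_{1\le r\le p^2}\Big\{\mathcal E_r+\frac\kappa2\,\|\Sigma_0\|_2^2\,\frac{r(p^2+q^2-r)}n\Big\}.\tag{9}$$

*Proof:* See Appendix E.

The estimator does not use $r$, $\kappa$ or $\|\Sigma_0\|_2$. Unlike (2), the bound (9) is in expectation, and its factor $1+\epsilon$ also multiplies $\mathcal E_r$. It involves the ambient dimensions, so the bounds of [4] can be smaller when the effective ranks are small.

The sum (7) has very many terms, but it can be evaluated by simulation.

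**Theorem 2.** *For Gaussian data and fixed $\epsilon$, Theorem 1 holds with $\kappa=2$ for a randomized version of PPS whose number of real arithmetic operations is polynomial in $n$ and $q$.*

*Proof:* See Appendix G.

### C. The Minimax Risk

Let $\mathcal C_r$ be the set of matrices $0\preceq\Sigma_0\preceq I$ of separation rank at most $r$. For Gaussian data define
$$\mathcal M(n,p,q,r)=\inf_{\tilde\Sigma}\sup_{\Sigma_0\in\mathcal C_r}\mathbb E\|\tilde\Sigma-\Sigma_0\|_F^2,$$
where the infimum is over all estimators.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that, for all $p\le q$, $1\le r\le p^2$ and $n\ge C_\epsilon rq/p$,*
$$\mathcal M(n,p,q,r)\ge(1-\epsilon)D_r/n.$$

*Proof:* See Appendix H.

Theorems 1 and 3 together give the exact asymptotics.

**Corollary 1.** *If $q\to\infty$ and $n/\max(rq/p,\log^2q)\to\infty$, then*
$$\mathcal M(n,p,q,r)=(1+o(1))\,\frac{r(p^2+q^2-r)}n.$$

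A condition of the form $n\gtrsim rq/p$ is necessary, because the constant estimator $I/2$ has risk at most $pq/4$.

The last result shows that no sharper analysis of PRLS could give (3).

**Theorem 4.** *Let $z_t\sim N(0,I_{pq})$, $p\to\infty$ and $np/q\to\infty$. Then*
$$\inf_{\lambda\ge0}\|\hat\Sigma_n^\lambda-I\|_F^2\ge(1-o_P(1))\,\frac{p^2+2q^2}n.$$

*Proof:* See Appendix I.

Here $r=1$, and $p^2+2q^2\ge\frac32D_1$.

## V. Conclusion

The minimax error of the Kronecker expansion model is asymptotically $r(p^2+q^2-r)/n$. One estimator attains it within a factor $1+\epsilon$ for all $r$ at once, and its guarantee needs only four moments.

Two limitations remain. We do not know whether the condition $n\gg\log^2q$ can be removed. Also, the constants in Theorem 1 come from a compactness argument, and the exponent of the running time grows as $\epsilon\to0$. We therefore make no claim about practical performance.

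## Appendix A: Proof of Lemma 1

For any $A$, the right side of (7) is symmetric in $Y_1,\dots,Y_k$ and affine in each argument. By Taylor's formula it equals $f(B)$ when all arguments equal $B$. By polarization, a symmetric multi-affine map is determined by these diagonal values. So (7) does not depend on $A$.

Take $A=X$. Terms belonging to different index sets are orthogonal in $L^2$. For distinct indices, the tensor $(Y_{t_1}-X)\otimes\cdots\otimes(Y_{t_j}-X)$ has covariance at most $v^jI$. Hence
$$\mathbb E\|U_\tau[g]-X\|_F^2\le\|f(X)-X\|_F^2+\sum_{j=1}^\ell\frac{v^j}{j!\,(k)_j}\|D^jf(X)\|_{HS}^2.$$
Parseval's identity for Hermite polynomials gives
$$\mathbb E\|g(X+\tau W)-X\|_F^2=\|f(X)-X\|_F^2+\sum_{j=1}^\ell\frac{\tau^{2j}}{j!}\|D^jf(X)\|_{HS}^2.$$
Since $(k)_j\ge(k-\ell)^j$, the claim follows. ∎

## Appendix B: Lemma 3

Write $h[x,y]=(h(x)-h(y))/(x-y)$, with $h[x,x]=h'(x)$.

**Lemma 3.** *Let $\mu$ be a finite symmetric measure on $\mathbb R$, and let $a\ge0$. Put*
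$$\mathcal A(h)=\frac12\iint h[x,y]\,d\mu\,d\mu+a\int h[x,0]\,d\mu.$$
*Suppose that $\mathcal A(h)-\frac12\int h^2d\mu\le F$ for all odd $h\in C_c^\infty$. Then every positive measure $\nu\le\mu$ of mass $2\gamma$ satisfies*
$$2F+\int x^2d\nu\ge4\gamma(\gamma+a).$$

*Proof:* The first part adapts the theory of free Fisher information [13], [14, Ch. 8]. See [15] for related formulas in high-rank denoising.

By approximation, the hypothesis extends to odd $C^1$ functions with $h,h'\to0$ at infinity. Let $G(z)=\int(z-x)^{-1}d\mu(x)$ and $h_y(x)=x/(x^2+y^2)$ for $y>0$. By symmetry $G(iy)$ is purely imaginary, so
$$\iint h_y[\cdot,\cdot]\,d\mu\,d\mu=-\operatorname{Re}\big(G(iy)^2\big)\ge0.\tag{10}$$
Testing with $ah_y$ gives $a^2\int(x^2+y^2)^{-1}d\mu\le2F$. Thus $a/x\in L^2(\mu)$, where $a/x$ means zero if $a=0$.

Rescaling $h$ in the hypothesis gives $|\mathcal A(h)|\le\sqrt{2F}\,\|h\|_{L^2(\mu)}$. So there is an odd $\xi\in L^2(\mu)$ with
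$$\mathcal A(h)=\int h\,(\xi+a/x)\,d\mu,\qquad\int(\xi+a/x)^2d\mu\le2F.$$
Consequently $\frac12\iint h[x,y]\,d\mu\,d\mu=\int h\xi\,d\mu$ for odd $h$. This also holds for even $h$, since both sides vanish. Take $h=ah_y$, use (10), and let $y\to0$. This gives $\int(a/x)\xi\,d\mu\ge0$, whence
$$2F\ge\int\xi^2d\mu+\int(a/x)^2d\mu.\tag{11}$$

Taking $h=(z-\cdot)^{-1}$ gives $G(z)^2/2=\int(z-x)^{-1}\xi(x)\,d\mu(x)$. Write $G(x+iy)=H_y(x)-i\pi\rho_y(x)$, where $\rho_y=\Pi_y*\mu$ and $\Pi_y$ is the Poisson kernel. Imaginary parts give $H_y\rho_y=\Pi_y*(\xi\mu)$. By Cauchy–Schwarz,
$$\int H_y^2\rho_y\,dx\le\int\xi^2d\mu.$$
Fubini's theorem and the residue theorem give $\int G(x+iy)^3dx=0$. The imaginary part of this identity says $\int H_y^2\rho_y=\frac{\pi^2}3\int\rho_y^3$. By weak compactness in $L^3$, $\mu$ has a density $\rho$ with $\frac{\pi^2}3\int\rho^3\le\int\xi^2d\mu$.

Hence $\nu$ has a density $w\le\rho$, and (11) yields
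$$2F+\int x^2d\nu\ge\int\Big[\frac{\pi^2}3w^3+(x-a/x)^2w\Big]dx+4a\gamma.$$
Apply the elementary inequality $\frac{\pi^2}3w^3\ge tw-\frac2{3\pi}t_+^{3/2}$ with $t=4\gamma-(x-a/x)^2$. The map $x\mapsto x-a/x$ preserves Lebesgue measure, so
$$\int t_+^{3/2}dx=\int(4\gamma-x^2)_+^{3/2}dx=6\pi\gamma^2.$$
The lower bound is therefore at least $8\gamma^2-4\gamma^2+4a\gamma$. ∎

## Appendix C: Lemma 4

We use the notation (8), with $b=b(X)$, $\beta=m/N$ and $a=1-\beta$.

**Lemma 4.** *For each $\epsilon\in(0,1)$ there is $\Lambda\ge1$ with the following property. For all $N\ge\Lambda$, $m\le N$ and $X$, there is an odd $\Lambda$-Lipschitz function $\eta$ with $|\eta(x)-x|\le\Lambda/|x|$ and*
$$\mathbb E\|\eta(Y)-X\|_F^2\le(1+\epsilon)b+\epsilon.$$
*Moreover, either $\eta=0$ on $[0,1+\sqrt\beta+1/\Lambda]$, or $b\ge N/\Lambda$.*

*Proof:* Let $r$ attain the minimum in (8), and put $e_r=\sum_{k>r}\sigma_k^2(X)$. Then $e_r+r\le b$. Let $s_i=\sigma_i(Y)$ and $\mu_Y=N^{-1}\sum_i(\delta_{s_i}+\delta_{-s_i})$. We need three facts.

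First,
$$\mathbb E\sum_{i>r}s_i^2\le e_r+(m-r)(N-r)/N.\tag{12}$$
To see this, rotate so that the last $N-r$ columns of $X$ have squared norm $e_r$. Approximate $Y$ by projecting it onto the span of its first $r$ columns. This span is independent of the other columns, so the expected squared residual is at most the right side of (12).

Second, for $0<u\le1$ let $k_u=\#\{i:s_i>1+\sqrt\beta+u\}$. By (4) and Weyl's inequality, outside an event of probability at most $e^{-Nu^2/8}$,
$$k_u\le\#\{i:\sigma_i(X)>u/2\}\le4b/u^2.\tag{13}$$

Third, let $\eta$ be odd, $C^1$ and Lipschitz. Stein's identity gives $\mathbb E\langle\eta(Y),Y-X\rangle=N^{-1}\mathbb E\operatorname{div}\eta$, and the divergence formula of [16] reads
$$\operatorname{div}\eta=\sum_i\Big(\eta'(s_i)+(N-m)\frac{\eta(s_i)}{s_i}\Big)+\sum_{i<j}\big(\eta[s_i,s_j]+\eta[s_i,-s_j]\big).\tag{14}$$

*Case 1: $b\le\delta N$,* where $\delta=\delta(\epsilon)$ is chosen below. Put $t=\sqrt{2(1+\beta)}\ge1+\sqrt\beta$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,\epsilon/4]$ and $\chi=1$ on $[\epsilon/2,\infty)$. Define
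$$\eta(x)=\operatorname{sgn}(x)\,\chi(x^2-t^2)\sqrt{(x^2-t^2)_+}.$$
This is a smooth minorant of the shrinker in [8], [9]. It is nondecreasing and vanishes on $[0,t+u]$, where $u=\epsilon/20$. It satisfies $\eta(x)^2\ge x^2-t^2-\epsilon/2$. The functions $\eta'$, $\eta''$ and $x(\eta(x)-x)$ are bounded by $C_\epsilon$.

Let $\mu_\beta$ be the symmetrized Marchenko–Pastur law of singular values, scaled to mass $2\beta$. It is supported in $[-1-\sqrt\beta,1+\sqrt\beta]$. For $x>1+\sqrt\beta$,
$$\frac ax+\int\frac{d\mu_\beta(y)}{x-y}=x-\sqrt{x^2-t^2+a^2/x^2}.\tag{15}$$
Let $\mathsf d\le4$ be the supremum of $|\int\varphi\,d(\mu_Y-\mu_\beta)|$ over 1-Lipschitz $\varphi$ with $|\varphi|\le1$. We bound $\mathbb E\mathsf d$ in three steps.

- Replacing $X$ by its best rank-$r$ approximation moves $\mu_Y$ by at most $2\sqrt{e_r/N}$ in this distance, by Mirsky's inequality.
- Removing the rank-$r$ part moves it by at most $4r(1+\|W\|_2/\sqrt N)/N$, by interlacing and telescoping.
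- For $X=0$ the expected distance tends to zero as $N\to\infty$, uniformly in $m$. Along subsequences where $\beta$ has a positive limit, this is the Marchenko–Pastur theorem. If $\beta\to0$, both masses tend to zero.

Hence $\mathbb E\mathsf d\le C\sqrt\delta+o(1)$.

All divided differences of $\eta$ are nonnegative. So (14) and (15) give
$$\frac{\operatorname{div}\eta}N\le\sum_{s_i>t+u}\Big(\frac{a\eta(s_i)}{s_i}+\int\eta[s_i,y]\,d\mu_Y(y)\Big)\le\sum_i\eta(s_i)\big(s_i-\eta(s_i)\big)+C_\epsilon k_u\mathsf d.$$
Expanding the square and using Stein's identity,
$$\mathbb E\|\eta(Y)-X\|_F^2\le\|X\|_F^2-\mathbb E\sum_i\eta(s_i)^2+C_\epsilon\mathbb E(k_u\mathsf d).$$
Since $\mathbb E\|Y\|_F^2=\|X\|_F^2+m$, (12) implies
$$\mathbb E\sum_{i\le r}\eta(s_i)^2\ge\|X\|_F^2-e_r+\frac{r(m+N-r)}N-rt^2-\frac{\epsilon r}2.$$
Together with (13), this bounds the risk by
$$b+\frac{2r^2}N+\frac{\epsilon r}2+C_\epsilon\big(\sqrt\delta+o(1)\big)b+C_\epsilon Ne^{-Nu^2/8}.$$
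Now $r\le b\le\delta N$. Choosing $\delta$ small and then $N$ large proves the claim in this case.

*Case 2: $b>\delta N$.* The second alternative of the lemma holds once $\Lambda\ge1/\delta$. Suppose that no $\Lambda$ gives the risk bound. Then there is a sequence of problems with $N\to\infty$ along which, for each odd $h\in C_c^\infty$, the risk of $\eta(x)=x-h(x)$ eventually exceeds $(1+\epsilon)b$.

Let $\nu_Y$ be the part of $\mu_Y$ with $i>r$. Pass to a subsequence on which
$$m/N\to\beta,\qquad(m-r)/N\to\gamma,\qquad b/N\to b_*\in[\delta,1],$$
and on which $\mathbb E\mu_Y\to\mu$ and $\mathbb E\nu_Y\to\nu\le\mu$ vaguely. Put $a=1-\beta$. By (12) the measures $\mathbb E\nu_Y$ are tight, so $\nu$ has mass $2\gamma$. Also by (12),
$$\int x^2d\nu\le2(b_*-\beta)+4\gamma(\gamma+a).\tag{16}$$

For $\varphi\in C_c^1$, the integral $\int\varphi\,d\mu_Y$ is an $O(1/N)$-Lipschitz function of $W$, so its variance tends to zero. The function $h[x,y]$ is continuous and vanishes at infinity, so it is a uniform limit of sums of products of such $\varphi$. Apply Stein's identity and (14) to $h$. The diagonal terms are negligible, and we obtain
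$$\frac1N\mathbb E\|Y-h(Y)-X\|_F^2\longrightarrow\beta+\frac12\int h^2d\mu-\mathcal A(h).$$
Lemma 3 therefore applies with $F=\beta-(1+\epsilon)b_*$. But (16) gives $2F+\int x^2d\nu\le4\gamma(\gamma+a)-2\epsilon b_*$, a contradiction. ∎

## Appendix D: Proof of Lemma 2

Take $\eta$ and $\Lambda$ from Lemma 4 with $\epsilon/4$ in place of $\epsilon$, and let $L\ge4\Lambda$. Let $\phi$ be the odd function that interpolates $\eta$ linearly at the points $i/L$, $0\le i\le L^2$, and has slope one beyond $L$. Then $\phi\in\operatorname{span}\{\phi_i\}$, $\phi$ is $\Lambda$-Lipschitz, and $|\phi-\eta|\le2\Lambda/L$. Put $P=\mathcal J\phi$, so that $|P|\le\Lambda K$ on $[-K,K]$.

The ratio defining $\mathcal K$ is at most $\pi/(M|\psi|)$ in absolute value, and is at least $2/\pi$ for $|\psi|\le\pi/M$. Hence $\mathcal K(\psi)\le\frac M{2\pi}(5/(M|\psi|))^{2J}$. For $J\ge2$ this gives
$$\int_{|\psi|>10/M}|\psi|\,\mathcal K(\psi)\,d\psi\le16\cdot4^{-J}/M.$$
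It follows that $|P-\phi|\le\Lambda/L$ on $[-K,K]$. It also follows that $|P(x)|\le4^{-J}\le1/N$ whenever $\phi$ vanishes within distance $1/L$ of $x$.

Consider the event $\|Y\|_2\le K$. Under the first alternative of Lemma 4,
$$\|P(Y)-\eta(Y)\|_F^2\le N^{-1}+9\Lambda^2L^{-2}k_{1/(2\Lambda)}.$$
Under the second, the left side is at most $9\Lambda^2L^{-2}N\le9\Lambda^3L^{-2}b$. By (13), this event contributes at most $144\Lambda^4L^{-2}b+o(1)$ to the expectation in either case.

For $x\ge1$, Chebyshev's extremal inequality gives $|P(Kx)|\le\Lambda K(2x)^\ell$, while (4) gives $\mathbb P(\|Y\|_2>Kx)\le e^{-NK^2x^2/8}$. For large $q$ we have $48\ell\le NK^2$. So the event $\|Y\|_2>K$ contributes at most
$$4N\Lambda^2K^2\sum_{i\ge1}(2i+2)^{2\ell}e^{-NK^2i^2/8}\le8\Lambda^2NK^2e^{-NK^2/16}=o(1).$$

Thus $\mathbb E\|P(Y)-\eta(Y)\|_F^2\le144\Lambda^4L^{-2}b+o(1)$ as $q\to\infty$, uniformly in $K$, $m$ and $X$. Take $L$ large and then $q$ large, and use the triangle inequality in $L^2$. ∎

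## Appendix E: Proof of Theorem 1

The case $\Sigma_0=0$ is trivial. Put $v=\kappa\|\Sigma_0\|_2^2$. By (6), the covariance of $z_tz_t^T$ is at most $vI$. Projection onto the positive semidefinite cone cannot increase the error. The third part of the sample is independent of $V$, so
$$\mathbb E\|\hat\Sigma-\Sigma_0\|_F^2\le\mathbb E\operatorname{dist}^2(\Sigma_0,V)+\frac v{n_0}\mathbb E\dim V.\tag{17}$$
Since $\dim V\le CL^3\log q$, the last term is at most $CL^4v\log q/n$.

By (6) and Chebyshev's inequality, the event $|\hat t-\operatorname{tr}\Sigma_0|>\frac12\operatorname{tr}\Sigma_0$ has probability at most $4\kappa\|\Sigma_0\|_F^2/(n_0(\operatorname{tr}\Sigma_0)^2)$. We always have
$$\operatorname{dist}^2(\Sigma_0,V)\le\|\Sigma_0\|_F^2\le\|\Sigma_0\|_2\operatorname{tr}\Sigma_0.$$
So this event contributes at most $4v/n_0$ to (17).

Condition on a first part outside this event. If $C_\epsilon$ is large in terms of $L$, then $\ell\le n/L$ and $n_1-\ell\ge(1-4/L)n$. The ratio $nv/((n_1-\ell)\hat t^{\,2})$ lies in $[\frac49q^{-4},8q^2]$. Hence some $\tau\in\mathcal T$ satisfies
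$$\frac v{n_1-\ell}\le\tau^2\le\frac{1+1/L}{1-4/L}\cdot\frac vn.\tag{18}$$

Set $X_\pm=\mathcal R_\pm(\Sigma_0)/(\tau\sqrt{N_\pm})$. We have $\|\Sigma_0\|_F\le q\|\Sigma_0\|_2$, $\kappa\ge1$ and $N_\pm\ge q^2/4$. Therefore $\|X_\pm\|_2\le2\sqrt n\le K/2-2$. The statistic $U_\tau[g]$ is linear in $g$. So Lemmas 1 and 2 provide an element of $V$ whose conditional risk is at most
$$\sum_\pm\tau^2N_\pm\big((1+\epsilon)b(X_\pm)+\epsilon\big).$$

Fix $r\ge1$, and let $r_\pm$ count how many of the $r$ largest singular values of $\mathcal R(\Sigma_0)$ belong to each block. By (5) and $N_++N_-=q^2$, the last display is at most
$$(1+\epsilon)\big(\mathcal E_r+\tfrac12(1+2/q)\tau^2D_r\big)+\epsilon\tau^2q^2.$$
Use (18) and $D_r\ge q^2$, and take $L$ large and then $q$ large. This gives (9) with $C\epsilon$ in place of $\epsilon$, which suffices. ∎

## Appendix F: Lemma 5

**Lemma 5.** *Let $j\ge q$ be an integer, and let $G_t,G_t'$ be independent standard Gaussian matrices. Matrices in the same family have the same size.*

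*(a) If the $G_t$ and the fixed matrices $A_t$ have at most $q$ rows and columns, then*
$$\Big(\mathbb E\Big\|\sum_tA_t\otimes G_t\Big\|_2^{2j}\Big)^{1/2j}\le C\sqrt j\,\Big(\sum_t\|A_t\|_2^2\Big)^{1/2}.$$

*(b) If $G_t'$ is $p\times p$ and $G_t$ is $q\times q$, then $\mathbb E\|\sum_tc_tG_t'\otimes G_t\|_2\le C\sqrt{pq}\,(\sum_tc_t^2)^{1/2}$.*

*(c) For Gaussian data and real $c_t$ with $|c_t|\le1$,*
$$\Big(\mathbb E\Big\|\sum_{t\le n}c_t\mathcal R(z_tz_t^T-\Sigma_0)\Big\|_2^{2j}\Big)^{1/2j}\le Cj\sqrt n\,\|\Sigma_0\|_2.$$

*Proof:* Part (a) is the trace argument of Haagerup and Thorbjørnsen [17] and Pisier [18]. Let $Z=\sum A_t\otimes G_t$ and $S=\sum\|A_t\|_2G_t$. Expand $\mathbb E\operatorname{tr}(ZZ^T)^j$. Each term has the form
$$\operatorname{tr}(A_{t_1}A_{t_2}^T\cdots)\;\mathbb E\operatorname{tr}(G_{t_1}G_{t_2}^T\cdots).$$
The first factor is at most $q\prod_i\|A_{t_i}\|_2$, and the second is nonnegative. Thus
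$$\mathbb E\|Z\|_2^{2j}\le q\,\mathbb E\operatorname{tr}(SS^T)^j\le q^2\,\mathbb E\|S\|_2^{2j}.$$
Now $S$ has the law of $(\sum\|A_t\|_2^2)^{1/2}G_1$, so (4) proves (a). Conditioning on the $G_t'$ and taking $j=q$ gives (b).

For (c), Jensen's inequality lets us replace $\Sigma_0$ by $z_t'z_t'^T$, where the $z_t'$ are independent copies. We have
$$z_tz_t^T-z_t'z_t'^T=x_ty_t^T+y_tx_t^T,$$
where $x_t,y_t=(z_t\pm z_t')/\sqrt2$ are independent $N(0,\Sigma_0)$ vectors. By Jensen's inequality again, we may add independent Gaussian vectors to raise their covariance to $\|\Sigma_0\|_2I$. Then $\mathcal R(x_ty_t^T)$ is, up to fixed permutations of rows and columns, $\|\Sigma_0\|_2\,G_t'\otimes G_t$ with $p\times q$ factors. Apply (a) conditionally, followed by Minkowski's inequality and (4). ∎

## Appendix G: Proof of Theorem 2

Write $k=n_1$ and $\bar Y=k^{-1}\sum Y_t$. Draw the following independently:

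- a standard Gaussian matrix $W$;
- $\zeta$, uniform on the circle $|\zeta|=4$;
- $\omega_t=2e^{i\psi_t}$ for $t\le k$, where $\psi_t$ has density $(1+\cos\psi)/(2\pi)$ on $[-\pi,\pi]$.

Then $\mathbb E\omega_t=1$, and $\mathbb E\omega_t^j=0$ for $j\ge2$. Extend the polynomial $g$ to complex matrices and put
$$T=\Big(\sum_{j=0}^\ell\frac{k^j}{(k)_j}\zeta^{-j}\Big)\,g\Big(\bar Y+\frac\zeta k\sum_t\omega_t(Y_t-\bar Y)+\tau W\Big).$$
Averaging over $W$ turns $g$ into $f$. In the Taylor expansion of $f$ at $\bar Y$, averaging over $\omega$ removes all terms with a repeated index. Averaging over $\zeta$ then supplies the coefficients in (7). So the conditional mean of $T$ given the data is $U_\tau[g]$.

Replace each $U_\tau[g]$ in Step 2 by an average of $Q$ draws of $\operatorname{Re}T$, using the same draws for every $i$. In Appendix E this adds at most $\mathbb E\|T\|_F^2/Q$ per block, where $T$ corresponds to the $\tau$ in (18) and the polynomial $P$ of Lemma 2. It remains to bound this second moment.

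The scalar factor in $T$ has modulus at most 2, since $\ell\le k/2$. After division by $\tau\sqrt N$, the argument of $g$ is $X+E$, where
$$E=\frac1{k\tau\sqrt N}\sum_tc_t(Y_t-\mathbb EY_t)+\frac W{\sqrt N},\qquad c_t=1+\zeta\Big(\omega_t-\frac1k\sum_s\omega_s\Big).$$
Here $|c_t|\le17$. Put $w=\|E\|_2$. Apply Lemma 5(c) to the real and imaginary parts, and use (4). This gives $(\mathbb Ew^{2j})^{1/2j}\le Cj/q$ for all $j\ge q$. By Markov's inequality, $\mathbb P(w>Cx)\le e^{-qx}$ for $x\ge1$. Hence
$$\mathbb Ee^{sw}\le2e^{Cs}\qquad(0\le s\le cq).\tag{19}$$

Bernstein's inequality for trigonometric polynomials gives $|P(K\cos\theta)|\le LKe^{\ell|\operatorname{Im}\theta|}$. The filled ellipse $\{\cos\theta:|\operatorname{Im}\theta|\le y\}$ contains $[-1,1]$ and the disc of radius $y$. By convexity it contains every point within $y/2$ of $[-\frac12,\frac12]$. So $|P|\le LKe^{2\ell(w+1)/K}$ on the contour at distance $w+1$ from $[-K/2,K/2]$.

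This contour encloses the spectrum of
$$\begin{pmatrix}0&X+E\\(X+E)^T&0\end{pmatrix},$$
and the resolvent has norm at most one on it. Applying $P$ to this matrix gives $P(X+E)$ as the upper right block. Cauchy's formula yields
$$\|P(X+E)\|_2\le CLK(K+w)\,e^{32LJ(w+1)}.$$
By (19), $\mathbb E\|T\|_F^2\le\tau^2Nn^2q^{CL}$ for large $q$. With $Q=\lceil n^2q^{CL}/\epsilon\rceil$, the added risk is at most $\epsilon\tau^2q^2$, which Appendix E absorbs.

Each draw evaluates a matrix polynomial of degree at most $n$, whose Chebyshev coefficients are elementary integrals. The total cost is therefore polynomial. ∎

## Appendix H: Proof of Theorem 3

Fix $\delta\in(0,1/8)$ and put $\alpha=\sqrt{rq/(pn)}$, which we may assume is at most one. Take $r_-=\min(\lfloor r/2\rfloor,m_-)$ and $r_+=r-r_-$. Then $1\le r_+\le m_+$ and $0\le r_+-r_-\le p$. By (5),
$$d:=\sum_\pm r_\pm(m_\pm+N_\pm-r_\pm)\ge D_r/2.$$

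*1) A base point near the identity.* Let $A_1=I_p/\sqrt p$ and $B_1=I_q/\sqrt q$. We claim that these extend to orthonormal families $(A_k)_{k\le r}$ and $(B_k)_{k\le r}$, with $r_+$ symmetric pairs and $r_-$ antisymmetric pairs, such that
$$\Big\|\sum_{k\ge2}A_k\otimes B_k\Big\|_2\le C\sqrt{\frac r{pq}},\qquad\mathbb E\Big\|\sum_kA_k\otimes G_k\Big\|_2+\mathbb E\Big\|\sum_kG_k'\otimes B_k\Big\|_2\le C\sqrt{\frac{rq}p}.\tag{20}$$
Here $G_k,G_k'$ are as in Lemma 5(b).

The terms with $k=1$ are covered by (4). For $k\ge2$, which forces $p\ge2$, choose independent uniform frames in the traceless symmetric and in the antisymmetric matrices. A uniform $j$-frame in dimension $D$ is the polar factor $O$ of a $D\times j$ standard Gaussian matrix $G$. We have $\mathbb E[G\mid O]=\bar sO$, where $\bar s$ is the expected average singular value of $G$. The corresponding second and fourth moments are $D$ and $D(D+j+1)\le3D^2$. So Hölder's inequality gives $\bar s\ge\sqrt{D/3}$.

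In our case $D\ge p^2/4$ for the $A_k$ and $D\ge q^2/4$ for the $B_k$. Moreover, a standard Gaussian matrix in a subspace is a conditional expectation of a full one. Jensen's inequality and Lemma 5(b) therefore give (20) on average over the frames. Markov's inequality then gives one choice satisfying both bounds.

Put $\lambda=c\delta\sqrt{pq/r}$ and
$$\Sigma_*=(1-2\delta)I+\lambda\sum_{k\ge2}A_k\otimes B_k.$$
For small $c$ we have $(1-3\delta)I\preceq\Sigma_*\preceq(1-\delta)I$. In bases extending the frames, $\mathcal R_\pm(\Sigma_*)=\operatorname{diag}(\Gamma_\pm,0)$, where $\Gamma_\pm\succeq\lambda I$ has order $r_\pm$.

*2) A parametrization.* For $\theta=(\theta_{11}^\pm,\theta_{12}^\pm,\theta_{21}^\pm)\in\mathbb R^d$, define $\Sigma_\theta$ by
$$\mathcal R_\pm(\Sigma_\theta)=\begin{pmatrix}\Gamma_\pm+\theta_{11}^\pm&\theta_{12}^\pm\\\theta_{21}^\pm&\theta_{21}^\pm(\Gamma_\pm+\theta_{11}^\pm)^{-1}\theta_{12}^\pm\end{pmatrix}.$$
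Let $\Omega$ be the convex set on which all six blocks of $\theta$ have spectral norm at most $\delta\lambda$. On $\Omega$ the inverses have norm at most $2/\lambda$, and $\Sigma_\theta$ has separation rank $r$.

Write $\Sigma_\theta=\Sigma_*+\Theta+\Xi$, where $\Xi$ comes from the lower right blocks. The map $\theta\mapsto\Theta$ is a linear isometry. Differentiating the lower right blocks shows that $\theta\mapsto\Xi$ has Lipschitz constant at most $(8\delta^2+16\delta^4)^{1/2}\le4\delta$ on $\Omega$. On the set
$$\mathcal G=\{\theta\in\Omega:\|\Theta+\Xi\|_2\le\delta\}$$
we have $\Sigma_\theta\in\mathcal C_r$ and $\Sigma_\theta\succeq(1-4\delta)I$.

*3) The prior.* Let $\theta\sim N(0,s^2I_d)$ with $s^2=1/(\delta n)$. We have the following bounds.

- Each block has expected norm at most $2sq\le C_\delta\alpha\lambda$.
- By (20) and Jensen's inequality, $\mathbb E\|\Theta\|_2\le Cs\sqrt{rq/p}\le C_\delta\alpha$.
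- Condition on blocks $\theta_{11}^\pm$ of norm at most $\delta\lambda$, and take singular value decompositions of the two inverses. By rotation invariance, $\Xi$ has the law of $s^2\sum_{k\le r}c_k\tilde G_k'\otimes\tilde G_k$. Here $|c_k|\le2/\lambda$, and the factors are independent standard Gaussians in subspaces. By Lemma 5(b), the conditional mean of $\|\Xi\|_2$ is at most $Cs^2\sqrt{rpq}/\lambda\le C_\delta\alpha^2$.

Markov's inequality gives $\mathbb P(\theta\notin\mathcal G)\le C_\delta\alpha$.

*4) The Bayes risk.* Extend the model to all $\theta$ as follows. Project $\theta$ onto $\Omega$, form the corresponding matrix, and project that matrix onto $\{(1-4\delta)I\preceq\Sigma\preceq I\}$. The resulting covariance is $(1+4\delta)$-Lipschitz in $\theta$ and equals $\Sigma_\theta$ on $\mathcal G$. So the Fisher information of the sample for each coordinate of $\theta$ is at most
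$$\bar I=\frac n2\Big(\frac{1+4\delta}{1-4\delta}\Big)^2.$$
The van Trees inequality [19] bounds the Bayes risk of a scalar parameter below by the reciprocal of the mean Fisher information plus the information of the prior. Applied to each coordinate, it gives, for every bounded estimator $\hat\theta$,
$$\mathbb E\|\hat\theta-\theta\|^2\ge d/(\bar I+\delta n).$$

Given an estimator $\tilde\Sigma$, read off the six blocks of $\tilde\Sigma-\Sigma_*$. Let $\hat\theta$ be their projection onto the centered ball $\mathcal B$ of radius $\alpha^{-1/4}s\sqrt d$. For $\theta\in\mathcal G\cap\mathcal B$ we have $\|\hat\theta-\theta\|\le\|\tilde\Sigma-\Sigma_\theta\|_F$. The set $\mathcal B\setminus\mathcal G$ contributes at most $C_\delta\sqrt\alpha\,s^2d$ to the Bayes risk. The complement of $\mathcal B$ contributes at most
$$4\,\mathbb E[\|\theta\|^2;\,\theta\notin\mathcal B]\le12\sqrt\alpha\,s^2d.$$
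Consequently
$$\mathcal M(n,p,q,r)\ge\frac dn\Big\{\Big[\frac12\Big(\frac{1+4\delta}{1-4\delta}\Big)^2+\delta\Big]^{-1}-C_\delta\sqrt\alpha\Big\}.$$
Choose $\delta$ small and then $\alpha$ small, and recall that $2d\ge D_r$. ∎

## Appendix I: Proof of Theorem 4

Let $S$ be the SCM of $k$ standard Gaussian vectors in dimension $D\to\infty$. Uniformly in $k$,
$$\|S-I\|_F^2=(1+o_P(1))D^2/k.\tag{21}$$
Indeed, expand $k^2\|S-I\|_F^2$ over pairs of observations. The diagonal terms sum to $(1+o_P(1))kD^2$. The remaining sum has mean zero and variance $O(k^2D^2)$.

The permuted SCM is $\hat R=\sqrt{pq}\,uv^T+\Delta$, where $u$ and $v$ are the normalized vectorizations of $I_p$ and $I_q$. Let $\mathcal P$ be the orthogonal projection onto the matrices $ux^T+yv^T$. Apply (21) to the SCM and to its two normalized partial traces, and note that $u^T\Delta v=O_P(n^{-1/2})$. This gives
$$\|\Delta\|_F^2=(1+o_P(1))\frac{p^2q^2}n,\qquad\|\mathcal P\Delta\|_F^2=(1+o_P(1))\frac{p^2+q^2}n.$$
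By Lemma 5(c), $\|\Delta\|_2=O_P(q/\sqrt n)=o_P(\sqrt{pq})$. So the leading singular vectors of $\hat R$ are within $o_P(1)$ of $u$ and $v$.

Put $t=\min(\lambda/2,\|\hat R\|_2)$. PRLS returns $\hat R-Z$, where $Z$ is $\hat R$ with its singular values clipped at $t$. Thus $\|Z\|_2=t$, and this norm is attained at the leading singular vectors of $\hat R$. Hence $\|\mathcal PZ-tuv^T\|_F=o_P(1)\,t$, uniformly in $\lambda$. It follows that
$$\|\Delta-Z\|_F^2\ge(1-o_P(1))\Big(\frac{p^2+q^2}n+t^2\Big).$$

On the other hand, $Z$ has rank at most $p^2$, so $\|\Delta-Z\|_F\ge\|\Delta\|_F-pt$. Since $p\to\infty$, either the squared error is at least $3q^2/n$, or $t\ge(1-o_P(1))q/\sqrt n$. The theorem follows in both cases. ∎
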